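\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}

\title{On the Query Complexity of Annealing Paths for Smooth Dissipative Targets: Moreau Envelopes Halve the Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Langevin annealing scheme approaches a density $p\propto e^{-U}$ on $\R^d$ through a path of smoothed potentials. We ask how much such a path can help an arbitrary sampling algorithm when $\nabla U$ is Lipschitz and dissipative with a large condition number $\kappa$. Up to factors $e^{O(d)}$, sampling to a fixed accuracy in total variation takes $(\kappa/\log\kappa)^{d/2}$ evaluations of $U$ and $\nabla U$ in the worst case. It takes $\kappa^{d/4}$ evaluations if the exact Moreau envelopes and proximal maps of $U$ are available at all scales. The Moreau path is the case $\theta=0$ of a family indexed by a temperature $\theta$, in which $\theta=1$ is the convolution path of diffusion models. For every fixed $\theta>0$ and path evaluations of fixed precision, the complexity is $\kappa^{\gamma(\theta)d/2}$ up to $e^{O(d)}$ and fixed powers of $\log\kappa$, where $\gamma(\theta)=\frac{1-\theta}{2-\theta}$ for $\theta\le1$ and $\gamma(\theta)=1-\frac1\theta$ for $\theta\ge1$. The Langevin diffusion guided by the Moreau path does not realize this gain. With any nonincreasing schedule and any initial law, both chosen independently of the target, it needs time $e^{\Omega(\kappa d)}$ in the worst case.
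\end{abstract}

\noindent\textbf{Keywords:} annealed Langevin sampling, Moreau envelope, diffusion models, query complexity.

\section{Introduction}
Let $p\propto e^{-U}$ be a probability density on $\R^d$, and let $(U_\tau)_{\tau\ge0}$ be a path of potentials with $U_0=U$. A Langevin annealing scheme samples from $p$ by following the stochastic differential equation
\begin{equation}\label{eq:sde}
\mathrm{d}X_t=-\nabla U_{\tau(t)}(X_t)\dd t+\sqrt2\dd W_t ,
\end{equation}
in which the schedule $\tau(t)$ decreases to zero. We work with the spatial conditions of \cite{H}. As in \cite{HZ} we state them for the potential, and we impose them on the final target only.

\begin{assumption}\label{ass}
The potential $U\in C^1(\R^d)$ has the following properties.
\begin{itemize}
\item Smoothness: $\nabla U$ is $L$-Lipschitz.
\item Dissipativity: $x\cdot\nabla U(x)\ge a|x|^2-b$ on $\R^d$ for some $a>0$ and $b\ge0$.
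\end{itemize}
\end{assumption}

We call $L(b+d)/(ad)$ the condition number. For a centered Gaussian and $b=0$ it is the usual one. It does not change when space is rescaled, so we take $L=1$. We write $\cU(d,\kappa)$ for the set of potentials that satisfy Assumption~\ref{ass} with $L=1$ and $(b+d)/a\le\kappa d$.

The paths we consider depend on a temperature $\theta\in[0,\infty)$. For $\tau>0$ they are given by
\begin{equation}\label{eq:path}
U_\tau(x)=
\begin{cases}
\displaystyle\min_{y}\Big(U(y)+\frac{|x-y|^2}{2\tau}\Big), & \theta=0,\\[3mm]
\displaystyle-\theta\log\int\exp\Big(-\frac1\theta\Big(U(y)+\frac{|x-y|^2}{2\tau}\Big)\Big)\frac{\mathrm{d}y}{(2\pi\theta\tau)^{d/2}}, & \theta>0.
\end{cases}
\end{equation}
For $\theta=1$ this is the convolution path $p*\mathcal N(0,\tau I)$ of diffusion models. For general $\theta>0$, knowing the path amounts to having a diffusion model for $p^{1/\theta}$. For $\theta=0$ it is the path of Moreau envelopes, proposed for sampling in \cite{DAZ} under the name diffusion at absolute zero. It replaces the posterior mean denoiser by the proximal map, that is, by the maximum a posteriori denoiser.

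To compare paths independently of schedules and discretizations, we count evaluations. A \emph{query} is a pair $(x,\tau)\in\R^d\times[0,\infty)$, and it is answered as follows.
\begin{itemize}
\item If $\tau=0$, the answer consists of $U(x)$ and $\nabla U(x)$. We call such a query \emph{local}.
\item If $\tau>0$ and $\theta=0$, the answer consists of $U_\tau(x)$ and the set of all minimizers in \eqref{eq:path}.
\item If $\tau>0$ and $\theta>0$, the answer consists of $U_\tau(x)$ with error at most $\delta$ and $\nabla U_\tau(x)$ with error at most $\delta/\sqrt{1+\tau}$. Here $\delta\in(0,1]$ is the precision, and the errors are arbitrary measurable functions of $(x,\tau)$.
\end{itemize}
Fix $\eps\in(0,\frac14]$. Let $N_\theta(d,\kappa)$ be the least $n$ for which some adaptive randomized algorithm makes at most $n$ queries and returns a point whose law is within total variation distance $\eps$ of $p$, for every $U\in\cU(d,\kappa)$ and all admissible errors. Let $N_{\rm loc}(d,\kappa)$ be the same quantity when only local queries are allowed. Local queries suffice to evaluate the drifts of geometric tempering and of dilation, the other two paths treated in \cite{HZ}.

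\section{Main results}
The time derivative of the Kullback--Leibler divergence between the density $q_t$ of $X_t$ and the moving target $p_t\propto e^{-U_{\tau(t)}}$ is derived in \cite{H}. In \cite{HZ} it is combined with log-Sobolev inequalities to prove convergence of \eqref{eq:sde}, and the experiments there favor both the convolution path and the Moreau path. The paths \eqref{eq:path} solve $\partial_\tau U_\tau=\frac\theta2\Delta U_\tau-\frac12|\nabla U_\tau|^2$. Inserting this into the formula of \cite{H} and integrating by parts gives, formally,
\[
\frac{\mathrm d}{\mathrm dt}\KL(q_t|p_t)=-\int q_t\Big|\nabla\log\frac{q_t}{p_t}\Big|^2\dd x-\frac{\dot\tau}{2}\int q_t\nabla U_\tau\cdot\nabla\log\frac{q_t}{p_t}\dd x+\dot\tau\,\frac{\theta-1}{2}\int(q_t-p_t)\Delta U_\tau\dd x .
\]
The first term absorbs the second at a cost of order $\dot\tau^2$, with no functional inequality. This agrees with the known guarantees for $\theta=1$, which are polynomial in $d$ when the scores are accurate enough \cite{CCL,CAD}. The third term cannot be absorbed in this way. We use this computation only as motivation: our aim is to find the price that every algorithm pays when $\theta\ne1$.

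The closest result we know is due to He and Zhang \cite{HeZ}. They show that $(LM/(d\eps))^{\Theta(d)}$ local queries are necessary and sufficient for $L$-smooth potentials with second moment $M$. Part (i) below sharpens this for our class and serves as the baseline. Lower bounds for \eqref{eq:sde} along the geometric path are proved in \cite{CKSV}, and families for which optimization is easy while sampling is NP-hard are given in \cite{T}. These works do not give the query complexity under access to \eqref{eq:path}.

\begin{theorem}\label{thm:main}
Let $\theta\in[0,\infty)$ and $\eps\in(0,\frac14]$, and set
\[
\gamma(\theta)=\frac{1-\theta}{2-\theta}\quad\text{for }\theta\le1,\qquad \gamma(\theta)=1-\frac1\theta\quad\text{for }\theta\ge1 .
\]
There are $c,C,\kappa_0>0$, depending only on $\theta$ and $\eps$, such that for all $d\ge1$, $\kappa\ge\kappa_0$ and $\delta\in(0,1]$,
\begin{align}
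(c\kappa/\log\kappa)^{d/2}&\le N_{\rm loc}(d,\kappa)\le(C\kappa/\log\kappa)^{d/2},\tag{i}\\
(c\kappa)^{d/4}&\le N_0(d,\kappa)\le(C\kappa)^{d/4},\tag{ii}\\
\delta\,c^d\kappa^{\gamma(\theta)d/2}(\log\kappa)^{-1/2}&\le N_\theta(d,\kappa)\le C^d\kappa^{\gamma(\theta)d/2}(\log\kappa)^5\qquad\text{if }\theta>0.\tag{iii}
\end{align}
The upper bounds in {\rm(ii)} and {\rm(iii)} use function values only.
\end{theorem}

A single Moreau query solves a global nonconvex minimization problem, yet such queries only halve the exponent of $\kappa$. For every $\theta\neq1$, fixed $\delta$ and sufficiently large fixed $\kappa$, the cost is exponential in $d$. The theorem does not determine the base of the factor $e^{O(d)}$. Its lower bound for $\theta>0$ does not cover general algorithms with infinite precision, although Corollary~\ref{cor} below covers the usual discretization of \eqref{eq:sde} with exact gradients.

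For $\theta\le1$ the exponent comes from balancing two costs. A grid of mesh $s$ has about $(\sqrt\kappa/s)^d$ relevant cubes. One query per cube gives local $L^{1/\theta}$ norms of $e^{-U}$, and these bound the masses of the cubes with an overall loss of about $s^{(1-\theta)d}$. The matching lower bound hides one wide well behind a cage of narrow ones.

Several ingredients are borrowed. Rejection envelopes obtained from optimization appear in \cite{MTM}, and the random walk below is an adaptation of that of Sinclair and Jerrum \cite{SJ}. Hiding a well at one of many sites is the standard device against local queries, as in \cite{HeZ}. Modes of unequal width are a known obstacle for tempering \cite{WSH}.

\begin{proof}
Constants $c,C$ depend only on $\theta$ and $\eps$ and may change from line to line. Powers of $d$ are absorbed into $C^d$. We write $w=e^{-U}$, $Z=\int w$, $\gamma=\gamma(\theta)$ and $\alpha=1/\theta\in(0,\infty]$. We use the elementary bounds
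\begin{equation}\label{eq:elem}
(2t)^d\le|B(0,t\sqrt d)|\le(2\pi e)^{d/2}t^d,\qquad \sup_{t\in\R}\sum_{k\in\mathbb Z}e^{-\lambda(k+t)^2}\le1+\sqrt{\pi/\lambda}.
\end{equation}
If $f=e^{-\Phi}$ and $\nabla\Phi$ is $\ell$-Lipschitz, then $f(y+u)\ge f(y)e^{-\nabla\Phi(y)\cdot u-\ell|u|^2/2}$. Integration over $u$ gives
\begin{equation}\label{eq:sup}
\|f\|_\infty\le(\ell/2\pi)^{d/2}\|f\|_1 .
\end{equation}

\paragraph{Reduction to a grid}
For $\beta\in(0,1]$, integration by parts shows that $x\cdot\nabla U$ has mean $d/\beta$ under the density proportional to $w^\beta$. By dissipativity, this density has second moment at most $\kappa d/\beta$. Take $\beta=\min(1,\alpha)$, and $\beta=1$ for local queries. Given $0<s\le\sqrt\kappa$, let $\cG$ be the set of cubes of a grid of mesh $s$ that meet the ball $\{|x|^2\le4\kappa d/(\beta\eps)\}$, and let $\Omega$ be their union. By Markov's inequality, $\Omega$ carries at least a fraction $1-\eps/4$ of the mass of both $w$ and $w^\beta$. It therefore suffices to sample from $p_\Omega\propto w\mathbf 1_\Omega$ with error $3\eps/4$. By \eqref{eq:elem},
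\begin{equation}\label{eq:count}
|\Omega|\le(C\kappa)^{d/2},\qquad|\cG|\le(C\sqrt\kappa/s)^d .
\end{equation}
For a cube $Q$ with center $c_Q$ and side $s_Q$, put $g_Q(y)=\exp(-|y-c_Q|^2/(2s_Q^2))$. Then $g_Q\ge e^{-d/8}$ on $Q$. The query $(c_Q,s_Q^2)$ yields $\|wg_Q\|_\alpha$, exactly if $\theta=0$ and within a factor $e$ otherwise.

Suppose $s\ge1$ and $\theta\le1$. For $P\in\cG$, \eqref{eq:sup} with $\ell=2$ gives $\|wg_P\|_\infty\le\|wg_P\|_1$, and hence $\|wg_P\|_\alpha\le\|wg_P\|_1$. Since $\sum_Pg_P\le4^d$ by \eqref{eq:elem}, we obtain
\begin{equation}\label{eq:key}
\sum_{P\in\cG}\|wg_P\|_\alpha\le4^dZ .
\end{equation}

\paragraph{Upper bounds in (i) and (ii)}
For (i), take $s=\sqrt{\log\kappa}$ and query all centers. On $P\in\cG$ define
\[
E(y)=\exp\big(-U(c_P)-\nabla U(c_P)\cdot(y-c_P)+ds^2/8\big).
\]
Smoothness gives $w\le E\le\kappa^{d/4}w$ on $\Omega$. Rejection sampling with envelope $E$ therefore returns a sample of $p_\Omega$ within $C\kappa^{d/4}$ trials, except with probability $\eps/2$. Each trial costs one query. As $\sqrt\kappa\le\kappa/\log\kappa$, the bound follows from \eqref{eq:count}.

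For (ii), take $s=\kappa^{1/4}$ and define $E=e^{d/8}\|wg_P\|_\infty$ on $P$. This takes $|\cG|\le(C\kappa)^{d/4}$ queries. We have $w\le E$ on $\Omega$, and $\int_\Omega E\le C^ds^dZ$ by \eqref{eq:key}. Hence $(C\kappa)^{d/4}$ rejection trials suffice.

\paragraph{A random walk on cubes}
Let $s\ge1$ be a power of two. We form a tree whose root $o$ has the elements of $\cG$ as children. The children of a cube of side larger than one are its $2^d$ dyadic subcubes, and the children of a unit cube are its points. The tree has height $H=2+\log_2s\le C\log\kappa$.

Let $f>0$ be a function on $\Omega$. Suppose that we have weights $\omega(Q)>0$ and known numbers $\Lambda,M\ge1$ such that
\begin{equation}\label{eq:tree}
\sum_{Q'}\omega(Q')\le\Lambda\omega(Q),\qquad \sup_Qf\le\Lambda\omega(Q)\ \text{ if }s_Q=1,\qquad \omega(o):=\sum_{P\in\cG}\omega(P)\le M\int_\Omega f .
\end{equation}
In the first condition, $Q$ is any cube of the tree and $Q'$ runs over its subcubes of any one generation. We claim that for $\eta\le\frac12$ one can sample from the density proportional to $f$, with error $\eta$, in
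\begin{equation}\label{eq:steps}
C\Lambda^4H^3M\log^2(\Lambda HM/\eta)
\end{equation}
steps. Once the weights on $\cG$ are known, each step needs at most $2^d$ weights or one value of $f$.

Let $m$ be the measure on the tree that gives mass $\omega$ to the root and the cubes, and has density $f/\Lambda$ on $\Omega$. From any state other than $o$, the walk moves to the parent with probability $1/(4\Lambda)$. From a state $v\notin\Omega$, it moves to a child $u$ with probability $m(\mathrm du)/(4\Lambda m(v))$. For a unit cube this last move is implemented by proposing a uniform point. Otherwise the walk stays where it is.

By \eqref{eq:tree} the holding probability is at least $\frac12$. The walk is reversible for $m$. Writing $u^-$ for the parent of $u$, its Dirichlet form is
\[
\mathcal E(F)=\frac1{4\Lambda}\int_{u\ne o}(F(u)-F(u^-))^2\,m(\mathrm du).
\]
Again by \eqref{eq:tree}, the subtree rooted at $v\notin\Omega$ has mass at most $(H+1)\Lambda m(v)$. The Cauchy--Schwarz inequality along the path from each state to the root thus gives
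\[
\int(F-F(o))^2\dd m\le T\,\mathcal E(F),\qquad T=4\Lambda^2H(H+1).
\]
So the spectral gap is at least $1/T$. Let $\bar m$ be the normalization of $m$. Since $\bar m(o)\ge1/((H+1)\Lambda)$, the walk started at $o$ is within total variation distance $\sqrt{(H+1)\Lambda}\,e^{-k/T}$ of $\bar m$ after $k$ steps.

Moreover $\bar m(\Omega)\ge1/((H+1)\Lambda^2M)$. Run $n=\lceil(H+1)\Lambda^2M\log(2/\eta)\rceil$ independent walks, each long enough to be within $\eta/(2n)$ of $\bar m$, and return the first endpoint that lies in $\Omega$. For exact samples of $\bar m$, such an endpoint exists with probability at least $1-\eta/2$ and has the required law. This proves the claim.

\paragraph{Upper bound in (iii)}
Let $\theta>0$ and $S(Q)=\int(wg_Q)^\alpha$. One query gives a number $\hat S(Q)$ within a factor $e^\alpha$ of $S(Q)$. We first show that
\begin{equation}\label{eq:S}
\sum_{Q'}\hat S(Q')\le C^d\hat S(Q),\qquad \sup_Qw^\alpha\le C^d\hat S(Q)\ \text{ if }s_Q=1,
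\end{equation}
with $C$ independent of the generation of $Q'$. The second bound follows from \eqref{eq:sup} applied to $(wg_Q)^\alpha$. For the first it suffices to prove $\sum_{Q'}g_{Q'}^\alpha\le C^dg_Q^\alpha$. Both sides factorize over the coordinates, so after scaling we may take $d=1$ and $Q=[-\frac12,\frac12)$. If $Q'$ has center $c'$ and side $h\le\frac12$, then
\[
\frac{(y-c')^2}{2h^2}\ge\frac{(y-c')^2}{4h^2}+(y-c')^2\ge\frac{(y-c')^2}{4h^2}+\frac{y^2}2-\frac14 .
\]
Summing over $c'$ with \eqref{eq:elem} proves \eqref{eq:S}.

Let now $\theta\le1$, and let $s$ be the largest power of two not exceeding $\kappa^{1/(4-2\theta)}$. For $Q\subseteq P\in\cG$ set
\[
t_P=(\hat S(P)/s^d)^\theta,\qquad\omega(Q)=t_P|Q|+t_P^{1-\alpha}\hat S(Q).
\]
Since $\alpha\ge1$, we have $w\le t+t^{1-\alpha}w^\alpha$ for every $t>0$. Hence \eqref{eq:S} gives the first two conditions in \eqref{eq:tree} with $f=w$ and $\Lambda=C^d$. Furthermore $\omega(P)=2s^{(1-\theta)d}\hat S(P)^\theta$, so \eqref{eq:key} gives the third condition with $M=C^ds^{(1-\theta)d}$. By the choice of $s$, both $M$ and $|\cG|$ are at most $C^d\kappa^{\gamma d/2}$. The bound follows from \eqref{eq:steps} with $\eta=\eps/2$.

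For $\theta>1$, let $s$ be the largest power of two not exceeding $\sqrt\kappa$. Then $|\cG|\le C^d$. Conditions \eqref{eq:tree} hold with $f=w^\alpha$, $\omega=\hat S$ and $\Lambda=M=C^d$; for the third we use $\sum_Pg_P^\alpha\le C^d$ and $\int w^\alpha\le2\int_\Omega w^\alpha$. So the walk samples approximately from $\tilde p\propto w^\alpha\mathbf 1_\Omega$. By \eqref{eq:sup} we have $w\le Z$, and H\"older's inequality gives
\[
\frac{p_\Omega}{\tilde p}=\frac{w^{1-\alpha}\int_\Omega w^\alpha}{\int_\Omega w}\le(2|\Omega|)^{1-\alpha}=:M'\le C^d\kappa^{\gamma d/2}.
\]
The independence Metropolis sampler with proposal $\tilde p$ accepts a move from $x$ to $y$ with probability $\min\{1,(w(y)/w(x))^{1-\alpha}\}$. Its kernel dominates $p_\Omega/M'$, so its error is at most $\eps/4$ after $n'=\lceil M'\log(4/\eps)\rceil$ steps. We generate each proposal by the walk with $\eta=\eps/(4n')$. By \eqref{eq:steps} this costs $C^d(\log\kappa)^5$ queries per proposal, which completes the upper bounds.

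\paragraph{The hard potentials}
Let $\psi(u)=1-u^2/2$ on $[0,1]$, $\psi(u)=(2-u)^2/2$ on $[1,2]$, and $\psi(u)=0$ for $u\ge2$. For $t\ge0$ and $D>0$ define the bump
\[
\varphi_{t,D}(x)=D\,\psi\big((|x|-t)_+/\sqrt D\big),
\]
and put $\varphi_{t,0}=0$. The bump equals $D$ for $|x|\le t$ and vanishes for $|x|\ge t+2\sqrt D$. Its gradient is $1$-Lipschitz because $|\psi''|\le1$ and $|\psi'(u)|\le u$. We have
\begin{equation}\label{eq:bump}
D-\tfrac12(|x|-t)_+^2\le\varphi_{t,D}(x)\le D-\tfrac14(|x|-t)_+^2 ,
\end{equation}
where the lower bound holds everywhere and the upper bound holds on the support.

Let $R=\sqrt{\kappa/2}$ and $V(x)=\frac12(|x|-R\sqrt d)_+^2$. Since $V\ge V/R^2\ge|x|^2/(4R^2)-d/2$,
\begin{equation}\label{eq:V}
\int e^{-V}\le(4\pi e)^{d/2}R^d\le(6R)^d .
\end{equation}
Suppose that $U$ has a $1$-Lipschitz gradient and equals $V$ for $|x|\ge R\sqrt d$. Then $\nabla U$ vanishes on the sphere of radius $R\sqrt d$. On both sides of this sphere,
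\[
x\cdot\nabla U(x)\ge|x|(|x|-R\sqrt d)\ge\tfrac12|x|^2-\tfrac12R^2d .
\]
Hence $U\in\cU(d,\kappa)$ for $\kappa\ge4$. All potentials below are of this form.

We postpone the case $\theta=1$. In the other cases we choose parameters as follows, with $r=\rho\sqrt d$:
\[
\begin{array}{c|cccc}
 &\rho&D_0&D_1&r_0\\\hline
0\le\theta<1&(120R)^{1/(2-\theta)}&d\log\rho&(1-\theta)d\log\rho&r/2\\
\theta>1&R^{1/\theta}&0&d\log(120R)&0\\
\text{local}&3\sqrt{\log(120R)}&0&d\log(120R)&0
\end{array}
\]
In each case $\rho$ and $R/\rho$ tend to infinity with $\kappa$. For $\kappa\ge\kappa_0$ we therefore have $2\le\rho\le R/200$, and also $2\sqrt{D_0}<r/2$ and $r_0+2\sqrt{D_1}<r$.

Let $\cZ$ be a maximal $10r$-separated subset of $B(0,R\sqrt d/2)$. We call its elements \emph{sites}. Let $\mathcal S$ be a maximal $\frac14$-separated subset of the unit sphere. Comparing volumes gives
\begin{equation}\label{eq:sites}
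10\le(R/20\rho)^d\le|\cZ|\le(R/5\rho)^d,\qquad|\mathcal S|\le9^d .
\end{equation}
The \emph{cage} of a site $z$ consists of the open balls $B(z+4ru,r/2)$ with $u\in\mathcal S$. All cage balls and all balls $B(z,r)$ are pairwise disjoint and lie in $B(0,R\sqrt d)$. So the potentials
\[
U^*=V-\sum_{z\in\cZ}\sum_{u\in\mathcal S}\varphi_{0,D_0}(\cdot-z-4ru),\qquad U^z=U^*-\varphi_{r_0,D_1}(\cdot-z)
\]
belong to $\cU(d,\kappa)$. By \eqref{eq:bump}--\eqref{eq:sites},
\[
\int e^{-U^*}\le(6R)^d+|\cZ|\,9^d(4\pi)^{d/2}\rho^d\le(13R)^d .
\]
On the other hand, the integral of $e^{-U^z}$ over $B(z,r)$ is at least $\rho^de^{D_1}$ in the first row of the table, and at least $2^de^{D_1-d/2}$ in the other two. In every case it is at least $(120R)^d$. The density $p^z\propto e^{-U^z}$ therefore satisfies
\begin{equation}\label{eq:mass}
p^z(B(z,r))\ge9/10 .
\end{equation}

\paragraph{What one query reveals}
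Fix a query $(x,\tau)$, and call a site $z$ \emph{far} if $|x-z|\ge4r$. All sites but at most one are far. For a far site choose $u\in\mathcal S$ within $\frac14$ of $(x-z)/|x-z|$, and let $B_z$ be the corresponding cage ball. For $y\in B_z$ and $y'\in B(z,r)$ we have $|x-y|\le|x-z|-\frac52r$ and $|x-y'|\ge|x-z|-r$. Hence
\begin{equation}\label{eq:shield}
|x-y'|^2\ge|x-y|^2+r^2,\qquad|y-y'|\le6r .
\end{equation}
If $\tau=0$, the answers for $U^z$ and $U^*$ coincide at every far site. The same holds if $\tau>0$ and $\theta=0$. Indeed, then $D_1=D_0$, so both potentials are at least $-D_0$ on $B(z,r)$ and equal $-D_0$ at the center of $B_z$. By \eqref{eq:shield}, neither minimization in \eqref{eq:path} has a minimizer in $B(z,r)$, and outside this ball the potentials agree.

For $\theta>0$, define
\[
\Delta_z(x,\tau)=\max\big\{|U^z_\tau(x)-U^*_\tau(x)|,\ \sqrt{1+\tau}\,|\nabla U^z_\tau(x)-\nabla U^*_\tau(x)|\big\}.
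\]
We claim that for every query
\begin{equation}\label{eq:info}
\sum_{z\in\cZ}\min\{1,\Delta_z(x,\tau)\}\le\Gamma:=C^d\sqrt{\log\kappa}.
\end{equation}
We may assume $\tau>0$ and sum over far sites only. The parameters were chosen so that, at temperature $\theta$, the hidden well weighs no more than $C^d$ cage balls:
\begin{equation}\label{eq:cage}
\int\big(e^{-\alpha U^z}-e^{-\alpha U^*}\big)\le C^d\int_{B_z}e^{-\alpha U^*}.
\end{equation}
To check this, use \eqref{eq:elem} and \eqref{eq:bump}. For $\theta<1$, the left integral is at most $|B(z,r)|e^{\alpha D_1}\le C^d\rho^{\alpha d}$, and the right one is at least $2^de^{-\alpha d/2}\rho^{\alpha d}$. For $\theta>1$, the left integral is at most $(4\pi/\alpha)^{d/2}e^{\alpha D_1}\le C^d\rho^d$, and the right one is $|B_z|\ge\rho^d$.

Put $k(y)=e^{-\alpha|x-y|^2/(2\tau)}$ and $J=\int e^{-\alpha U^*}k$, and consider the nonnegative measures
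\[
\nu=J^{-1}e^{-\alpha U^*}k\dd y,\qquad\sigma_z=J^{-1}\big(e^{-\alpha U^z}-e^{-\alpha U^*}\big)k\dd y .
\]
Let $\bar y$ be the mean of $\nu$, and let $|\sigma_z|$ be the total mass of $\sigma_z$. From \eqref{eq:path},
\[
U^*_\tau(x)-U^z_\tau(x)=\theta\log(1+|\sigma_z|),\qquad\nabla U^*_\tau(x)-\nabla U^z_\tau(x)=\frac{\int(y'-\bar y)\,\sigma_z(\mathrm dy')}{\tau(1+|\sigma_z|)} .
\]
Write $\xi=r/\sqrt\tau$. The measure $\sigma_z$ is supported in $B(z,r)$, so \eqref{eq:shield} and \eqref{eq:cage} give $|\sigma_z|\le C^de^{-\alpha\xi^2/2}\nu(B_z)$. On this support $|y'-\bar y|\le6r+\inf_{y\in B_z}|y-\bar y|$. Also $\sqrt{(1+\tau)/\tau}\le1+\xi$ because $r\ge1$. Therefore
\[
\Delta_z\le C^d(1+\xi)e^{-\alpha\xi^2/2}\int_{B_z}\Big(1+6\xi+\frac{|y-\bar y|}{\sqrt\tau}\Big)\dd\nu\le C^d\int_{B_z}\Big(1+\frac{|y-\bar y|}{\sqrt\tau}\Big)\dd\nu .
\]
The balls $B_z$ are disjoint, so \eqref{eq:info} follows once we show that $\int|y-\bar y|^2\dd\nu\le C\tau d\log\kappa$.

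Let $\nu_0$ be the probability measure with density proportional to $e^{-\alpha V}k$, and let $y_0$ be its mode. Since $V$ is convex, this density is that of $\mathcal N(y_0,\theta\tau I)$ times a function that is nonincreasing along rays from $y_0$. Comparing the radial laws on each ray gives $\int e^{\alpha|y-y_0|^2/(4\tau)}\dd\nu_0\le2^{d/2}$. As $V-D_0\le U^*\le V$, we have $\nu\le e^{\alpha D_0}\nu_0$. Jensen's inequality now yields
\[
\int|y-\bar y|^2\dd\nu\le\int|y-y_0|^2\dd\nu\le4\tau(D_0+\theta d)\le C\tau d\log\kappa ,
\]
which proves \eqref{eq:info}.

\paragraph{The lower bounds}
We answer all queries to $U^*$ exactly. For $\theta>0$ and $\tau>0$, we answer a query to $U^z$ with the answer for $U^*$ if $\Delta_z\le\delta$, and exactly otherwise. These errors are admissible. By the previous paragraph, each query distinguishes $U^z$ from $U^*$ for at most $K$ sites. Here $K=1$ in (i) and (ii), and $K=\Gamma/\delta$ in (iii).

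Take an algorithm with $n$ queries, fix its random seed, and run it on $U^*$. For all but at most $nK$ sites, the run on $U^z$ is identical. The output for $U^*$ lies in at most one ball $B(z,r)$. Averaging over the seed, we find
\begin{equation}\label{eq:hybrid}
\sum_{z\in\cZ}\mathbb P\big(\text{the output for $U^z$ lies in }B(z,r)\big)\le nK+1 .
\end{equation}
If the algorithm has accuracy $\eps\le\frac14$, each term is at least $0.65$ by \eqref{eq:mass}. Since $|\cZ|\ge10$, we get $n\ge|\cZ|/(2K)$. Inserting \eqref{eq:sites} and the values of $\rho$ gives (i), (ii), and (iii) for $\theta\ne1$. For $\theta=1$ the lower bound only requires $N_1\ge1$. This holds because, by the local case, no algorithm succeeds without queries.
\end{proof}

The lower bounds (i) and (ii) apply directly to every discretization of \eqref{eq:sde} along the corresponding paths, with any schedule and any step sizes. For $\theta>0$, the injected noise can take the place of the finite precision.

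\begin{corollary}\label{cor}
Let $\theta\in(0,\infty)\setminus\{1\}$ and $\kappa\ge\kappa_0$. Consider the scheme
\[
X_{k+1}=X_k-h_k\nabla U_{\tau_k}(X_k)+\sqrt{2h_k}\,G_k
\]
with exact gradients and independent standard Gaussian vectors $G_k$. Suppose that the law of $X_0$, the parameters $\tau_k\ge0$ and the step sizes $0<h_k\le1+\tau_k$ do not depend on $U$. If $\TV(\operatorname{Law}(X_n),p)\le\frac14$ for all $U\in\cU(d,\kappa)$, then $n\ge c^d\kappa^{\gamma(\theta)d/2}(\log\kappa)^{-1/2}$. Here $c,\kappa_0>0$ depend only on $\theta$.
\end{corollary}

\begin{proof}
At a point $x$, the transition laws for $U^z$ and $U^*$ are Gaussians with covariance $2h_kI$. Their total variation distance is at most $\sqrt{h_k}\,|\nabla U^z_{\tau_k}(x)-\nabla U^*_{\tau_k}(x)|\le\Delta_z(x,\tau_k)$. Couple the chains maximally at each step. They separate by step $n$ with probability at most $\sum_{k<n}\mathbb E\min\{1,\Delta_z(X^*_k,\tau_k)\}$, where $X^*$ is the chain for $U^*$. Summing over $z$ with \eqref{eq:info} gives \eqref{eq:hybrid} with $K=\Gamma$, and we conclude as before.
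\end{proof}

It remains to ask whether the diffusion \eqref{eq:sde} itself profits from the information in the Moreau path. Its drift may be discontinuous, and we set it to zero where $U_\tau$ is not differentiable. Elsewhere $\nabla U_\tau(x)=(x-y)/\tau=\nabla U(y)$, with $y$ the minimizer in \eqref{eq:path}. Its norm is at most $2|\nabla U(x)|$ for $\tau\le\frac12$, and at most $2\sqrt{U(x)-\min U}$ for $\tau\ge\frac12$. So the drift grows at most linearly, uniformly in $\tau$. Equations with additive Brownian noise and bounded measurable drift have pathwise unique strong solutions \cite{V}. By localization, the same holds for \eqref{eq:sde}.

\begin{theorem}\label{thm:sde}
Let $\theta=0$. There are absolute constants $c,\kappa_0>0$ such that for all $d\ge1$ and $\kappa\ge\kappa_0$ there are $U^+,U^-\in\cU(d,\kappa)$ with the following property. Let $\tau\colon[0,\infty)\to[0,\infty)$ be nonincreasing, and let $X^\pm$ solve \eqref{eq:sde} for $U^\pm$ with this schedule and an arbitrary common initial law. Then, with $p^\pm\propto e^{-U^\pm}$,
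\[
\max_\pm\TV\big(\operatorname{Law}(X^\pm_t),p^\pm\big)\ge\frac3{10}\qquad\text{for all }t\le e^{c\kappa d}.
\]
\end{theorem}

The potentials $U^\pm$ are strongly convex outside a ball of radius $O(\sqrt{\kappa d})$, so their log-Sobolev constants are at most $e^{O(\kappa d)}$ \cite{MCJ}. On this pair, Moreau annealing thus improves at most the constant in the exponent of the bound without annealing.

\begin{proof}
We keep $R$, $V$ and $\varphi$ from above. We choose a large absolute constant $\lambda$, and afterwards take $\kappa_0$ large in terms of $\lambda$. Set
\[
z_\pm=\pm\tfrac12R\sqrt d\,e_1,\qquad D=\frac{R^2d}{64},\qquad r_1=\lambda^2\sqrt d,\qquad r_2=9\sqrt{\lambda d},\qquad\tau_c=\lambda^4,
\]
and define
\[
U^*=V-\sum_{z\in\{z_+,z_-\}}\big(\varphi_{r_1,D}+\varphi_{0,(\lambda+1)d}\big)(\cdot-z),\qquad U^\pm=U^*-\varphi_{\sqrt{\lambda d},\lambda d}\big(\cdot-z_\pm-6\sqrt{\lambda d}\,e_1\big).
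\]
So $U^*$ has two disjoint basins with flat floors $B(z_\pm,r_1)$, and a narrow well at the center of each floor. The potential $U^\pm$ has in addition a wide and slightly shallower well inside $\overline B(z_\pm,r_2)$. The small wells have disjoint supports within the floors, so $U^\pm\in\cU(d,\kappa)$.

Relative to $e^D$, the wide well has mass at least $(2\sqrt\lambda\,e^\lambda)^d$. By \eqref{eq:bump} and the estimate used for \eqref{eq:V},
\[
e^{-D}\int e^{-U^*}\le2(\sqrt{4\pi}\,e^{\lambda+1})^d+2(C\lambda^2)^d+e^{-D}(6R)^d
\]
with an absolute $C$. For large $\lambda$ and $\kappa_0$ we conclude that $p^\pm(B(z_\pm,r_1))\ge\frac9{10}$.

\paragraph{The range $\tau\ge\tau_c$}
We show that $U^+_\tau=U^*_\tau=U^-_\tau$. Suppose that a point $y'$ in the support of the wide well is a minimizer in \eqref{eq:path} for $U^\pm$ at some $x$. With $\zeta=(x-y')/\tau$, minimality gives
\[
U^\pm(y)+D\ge-\lambda d+\zeta\cdot(y-y')-\frac{|y-y'|^2}{2\tau}\qquad\text{for all }y .
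\]
For $|y-y'|\le r_1$ we have $|y-y'|^2/(2\tau)\le d/2$. First move from $y'$ a distance $r_1-r_2$ in the direction of $\zeta$. The resulting point lies on the floor, where $U^\pm+D\le0$, so $|\zeta|(r_1-r_2)\le(\lambda+\frac12)d$. Next take $y=z_\pm$, where $U^\pm+D=-(\lambda+1)d$. This gives $|\zeta|r_2\ge d/2$. The two inequalities are incompatible for large $\lambda$. Hence $U^\pm=U^*$ at every minimizer, and since $U^\pm\le U^*$, the envelopes agree.

\paragraph{The range $\tau\le\tau_c$}
Let $u_0=\sqrt{2\tau_c(1+\tau_c)(\lambda+1)d}$ and $\ell=\sqrt D/2$. For large $\kappa_0$ we have $u_0<\ell/2$. Define the cores $A_\pm=\overline B(z_\pm,r_1+u_0)$.

Let $U$ be either potential and $z$ either center, and write $u(x)=|x-z|-r_1$. Suppose that $u=u(x)>u_0$ and $0<\tau\le\tau_c$. On the boundary of the floor, $U=-D$ and $\nabla U=0$, so $U(y)+D\le u(y)^2/2$ outside the floor. Testing \eqref{eq:path} with the point of the segment $[z,x]$ at which $u(y)=u/(1+\tau)$ gives
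\[
U_\tau(x)+D\le\frac{u^2}{2(1+\tau)}<\frac{u^2}{2\tau}-(\lambda+1)d .
\]
Since $U+D\ge-(\lambda+1)d$ everywhere, every minimizer $y$ satisfies $|x-y|<u$. This has two consequences, both of which also hold for $\tau=0$.

First, for $x\notin A_+\cup A_-$ the minimizers avoid both floors, so $U^+_\tau(x)=U^-_\tau(x)$. Second, if $u_0<u<\ell$, then $U(y)+D=u(y)^2/2$ throughout $B(x,u)$. Together with $|x-y|\ge|u(x)-u(y)|$, this gives
\begin{equation}\label{eq:radial}
U_\tau(x)=-D+\frac{u(x)^2}{2(1+\tau)}\qquad\text{for }u_0<u(x)<\ell .
\end{equation}

\paragraph{Coupling and escape time}
Drive $X^+$ and $X^-$ by the same initial point and the same Brownian motion. Let $t_c=\inf\{t:\tau(t)\le\tau_c\}$, and let $\sigma$ be the first time $t\ge t_c$ at which $X^+_t\in A_+\cup A_-$. Both times may be infinite. By the last two paragraphs and pathwise uniqueness, the processes agree up to time $\sigma$. After $\sigma$ we have $\tau(t)\le\tau_c$, because the schedule is nonincreasing.

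Consider either process after time $\sigma$, and let $u$ refer to the core containing $X_\sigma$. Put $v=\ell/(4(1+\tau_c))$. By \eqref{eq:radial}, for $\ell/2\le u<\ell$ and large $\kappa_0$, the drift of $u(X_t)$ is
\[
\frac{d-1}{u+r_1}-\frac u{1+\tau(t)}\le\frac{2d}\ell-2v\le-v .
\]
Let $\chi(y)=e^y-1-y-y^2/2$ and $F=\chi(v(u-\ell/2)_+)$. Then $F$ is nonnegative and $C^2$, and it vanishes on the core. Since $\chi'\ge0$ and $\chi''(y)-\chi'(y)=y$, the generator applied to $F$ is at most $v^3\ell/2$ on $\{u<\ell\}$. By It\^o's formula and optional stopping, the probability that $u$ reaches $\ell$ between times $\sigma$ and $t$ is at most
\[
\frac{v^3\ell\,t}{2\chi(v\ell/2)} .
\]
Both $v^2$ and $v\ell$ are absolute multiples of $\kappa d$. So this probability is at most $\frac1{10}$ for $t\le e^{c\kappa d}$, if $c$ is small and $\kappa_0$ is large.

If $X^+_t\in A_+$ and $X^-_t\in A_-$, then $\sigma\le t$ and one of the two processes has moved from one core to the other. This has probability at most $\frac15$. Hence $\mathbb P(X^+_t\in A_+)+\mathbb P(X^-_t\in A_-)\le\frac65$, whereas $p^+(A_+)+p^-(A_-)\ge\frac95$. The two total variation distances therefore sum to at least $\frac35$, which proves the theorem.
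\end{proof}

\end{document}
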